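# Hardness of Learning with Probability Mass Sharing and Probability Ratio Sharing Combined

Claude

*Autonomous unpublished manuscript*

## Abstract

Niculescu, Mitchell and Rao gave closed form maximum likelihood estimators for two kinds of domain knowledge, Probability Mass Sharing and Probability Ratio Sharing, and left their interaction for future work. We impose one assumption of each kind on the same $K$ distributions, with complete data and known structure. We prove three worst case lower bounds, each matched by an elementary closed form. First, pooling the distributions comes within a factor $K$ of the optimal perplexity, and for every fixed $K\ge2$ a factor $K-\varepsilon$ is NP-hard. The other two bounds hold even if every mass type meets each of the $L$ ratio types in exactly one position, with $K$ and the numbers of types unbounded. The model then says that two variables are independent both marginally and given a third. Here the better of two closed forms comes within a factor $L^{1/2}$, and a factor $L^{1/2-\varepsilon}$ is impossible in polynomial time if there are pseudorandom functions in $\mathrm{NC}^1$. The same closed form obtains half of the optimal log-likelihood gain over complete independence. A fraction $1/2+\varepsilon$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

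## 1 Introduction

An expert who knows one relationship among the parameters of a model often knows a second. Consider the word distributions of several languages. The expert may state that each part of speech has the same total probability in all languages. The expert may also state that the words about each topic have the same relative frequencies in all languages. These are the examples with which Niculescu, Mitchell and Rao [15] introduced *Probability Mass Sharing* and *Probability Ratio Sharing*. They derived a closed form Maximum Likelihood Estimator (MLE) for each, and proposed studying the interaction between their types of knowledge.

This paper asks how far their results extend when both statements are used at once. We consider estimators that obey both assumptions exactly and compare their likelihood with the optimum, in the worst case over datasets. Under standard complexity assumptions, and in three precise senses, efficient algorithms cannot improve on the guarantees of closed forms that discard part of the dependence in the data.

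In Section 3 we define the combined framework and these closed forms. Section 4 treats arbitrary types and shows that the guarantee of pooling is optimal unless $\mathrm P=\mathrm{NP}$. That proof is short, but it relies on some combinations of types being absent from the vocabulary. Section 5 contains the main results, which concern *crossed* types, where every combination is present. For $L$ ratio types, the best achievable perplexity factor has exponent exactly $1/2$ in $L$, assuming pseudorandom functions in $\mathrm{NC}^1$ (Theorem 5.1). The best achievable fraction of the log-likelihood gain is exactly $1/2$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 5.2). Section 6 gives a dataset that nearly satisfies each assumption but is far from satisfying both. The final section lists open questions.

## 2 Related Work

The estimators of [15] were developed further in [16]. Duarte, Marigliano and Sturmfels [6] later characterized the discrete models whose MLE is a rational function of the data. Such algebraic results do not limit numerical or approximate algorithms. For marginal independence models, iterative fitting and the algebraic degree of estimation are studied in [5] and [1].

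With crossed types, our model is the hypothesis of the conditional information inequality of Zhang and Yeung [20]. Kaced and Romashchenko [10] showed that this inequality fails for almost entropic points, and our Section 6 uses a configuration of points and lines like theirs. Bruno and Vaccaro [2] recently proved that Wyner's common information is NP-hard to compute. In their problem the variable that separates the other two is latent, while in ours it is observed. We know of no earlier computational lower bound for the model studied here.

Several of our tools are borrowed. Section 4 adapts the sign pattern problem that Klee, Ladner and Manber [13] proved NP-complete. Our certificates are nonnegative factorizations in the sense of Yannakakis [19], and Hrubeš [9] related such factorizations of distance matrices to Boolean formulas. The rounding in Lemma 5.2 follows Rothvoß [18]. Our use of cryptography follows the pattern of [12, 17]. The secret sharing in Section 5.3 is modelled on Hirahara's reduction for learning programs [8], and we analyze it by fixing low entropy blocks as in [7]. What we add is the translation between certificates and likelihood, and two constructions of certificates small enough to make the bounds tight.

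## 3 A Combined Sharing Framework

We are given $K$ conditional probability distributions (CPDs) $\theta^j$, $j\in\mathcal J$, over a set $\mathcal W$ of words. The words are partitioned into *mass types* $x\in\mathcal X$. They are also partitioned into $L$ *ratio types* $y\in\mathcal Y$, and $y(w)$ denotes the ratio type of $w$. An untyped word in the sense of [15] is a ratio type of size one. We call $\theta$ *feasible* if it satisfies the following two assumptions.

**Mass Sharing.** There are numbers $b_x$ such that $\sum_{w\in x}\theta^j_w=b_x$ for all $j$ and $x$.

**Ratio Sharing.** There are nonnegative numbers $A_{jy}$ and $\tau_w$ such that $\theta^j_w=A_{j,y(w)}\tau_w$.

The data are counts $N^j_w$ with total $N$, which may be written in unary. Logarithms are in base 2. Put
$$\ell(\theta)=\frac1N\sum_{j,w}N^j_w\log\theta^j_w,$$
and let $\ell^*$ be its maximum over feasible $\theta$. The *perplexity* of $\theta$ is $2^{-\ell(\theta)}$. We write $J,W,Y,X$ for the CPD, word, ratio type and mass type of a random observation, and compute all entropies from the data.

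The types are *crossed* if $\mathcal W=\mathcal Y\times\mathcal X$. The two assumptions then say that the model satisfies $X\perp J$ and $X\perp J\mid Y$. In this case we define the *gain* over complete independence by
$$G(\theta)=\ell(\theta)+H(Y)+H(X),$$
and let $G^*$ be its maximum over feasible $\theta$.

Let $P$ be the empirical distribution. The *pooled* estimator $\theta^j_w=P(w)$ is always feasible. For crossed types, the *decoupled* estimator $\theta^j_{yx}=P(y\mid j)P(x)$ is feasible too.

**THEOREM 3.1.** *(a) The perplexity of the pooled estimator is at most $K$ times the optimum. (b) For crossed types, the better of the pooled and decoupled estimators has gain at least $G^*/2$ and perplexity at most $\sqrt L$ times the optimum.*

*Proof of Theorem 3.1:* Pooling achieves $-H(W)$, while $\ell^*\le -H(W\mid J)\le -H(W)+\log K$. This proves (a).

For crossed types, the two estimators have gains $I(Y;X)$ and $I(J;Y)$. Ratio Sharing alone gives $\ell^*\le-H(Y\mid J)-H(X\mid Y)$, that is, $G^*\le I(J;Y)+I(Y;X)$. So the better estimator loses at most $G^*/2$. Finally, $\theta^j_{yx}\le b_x$ gives $\ell^*\le-H(X)$, and hence $G^*\le\log L$. $\square$

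Enough untyped words make the problem convex.

**THEOREM 3.2.** *If every mass type contains an untyped word, then $\ell^*$ is the value of a convex program of polynomial size.*

*Proof of Theorem 3.2:* Take the supremum of $\ell$ over positive $A,\tau,b$ subject to $\sum_{w\in x}A_{j,y(w)}\tau_w\le b_x$ and $\sum_xb_x\le1$. This program is convex in the logarithms of the variables, and every feasible $\theta$ is a limit of its points. Conversely, given one of its points, increase the $b_x$ until they sum to 1. Then increase the untyped parameters in each CPD until all masses equal $b_x$. The result is feasible and $\ell$ has not decreased. $\square$

## 4 Learning with Arbitrary Types

**THEOREM 4.1.** *Fix $K\ge2$ and $\varepsilon>0$. Even if all counts are positive, it is NP-hard to distinguish instances where the pooled estimator is the MLE from instances where its perplexity exceeds $K-\varepsilon$ times the optimum.*

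*Proof of Theorem 4.1:* We specify a mass type by listing ratio types, with the meaning that it contains one new word of each listed type. Given a 3CNF formula, build a gadget with ratio types $z$, $\bar z$ and one ratio type for each literal. Its mass types are:

- $\{z,\bar z\}$;
- $\{v,\bar v\}$, $\{v,z,\bar z\}$ and $\{z,v,\bar v\}$ for each variable $v$;
- $\{\bar z,\lambda_1,\lambda_2,\lambda_3\}$ for each clause $\lambda_1\vee\lambda_2\vee\lambda_3$.

Take $K$ disjoint copies of the gadget, and let $z_k$ be the type $z$ of copy $k$. Add the mass type $\{z_1,\dots,z_K\}$, with words $w_1,\dots,w_K$. Set $N^j_{w_j}=|\mathcal W|^2$ and all other counts to 1.

Suppose the formula is unsatisfiable, and let $\theta$ be feasible with finite log-likelihood. Then $\tau>0$. For two CPDs $j,j'$, put $d_y=A_{jy}-A_{j'y}$. By Mass Sharing, the numbers $d_y$ listed in a mass type either all vanish or include both signs. Consider one copy. If $d_z>0$, then $d_{\bar z}<0$, each pair $d_v,d_{\bar v}$ has opposite nonzero signs, and each clause has a positive literal. This would be a satisfying assignment. The case $d_z<0$ is symmetric. So $d_z=d_{\bar z}=0$, which forces $d=0$ on the copy. All CPDs are therefore equal, and pooling is optimal.

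Now suppose there is a satisfying assignment, and let $\eta=1/|\mathcal W|$. In copy $k$, call $z_k$ and the true literals positive, and call the other ratio types negative. Writing $[\cdot]$ for an indicator, put $A_{jy}=\eta+[j=k]$ for positive $y$ and $A_{jy}=\eta+[j\ne k]$ for negative $y$. Each mass type of the copy contains both kinds of words. Divide a total weight $\eta^2$ equally among the $\tau_w$ of each kind. Finally put $\tau_{w_k}=1$.

Every mass is now independent of $j$, and the total mass is $1+O(\eta)$. After normalization, $\theta^j_{w_j}=1-O(\eta)$ and all parameters are $\Omega(\eta^3)$. The counts equal to 1 form at most an $\eta$ fraction of the data. Hence $\ell^*=-o(1)$ as the formula grows, while pooling achieves $-\log K+o(1)$. $\square$

## 5 Learning with Crossed Types

With crossed types every mass type meets every ratio type, so the sign argument is unavailable. We first develop lower and upper bounds on $G^*$, and then use them in two reductions. By an *algorithm* we mean a randomized polynomial time algorithm that returns a feasible $\theta$ and meets its guarantee with probability at least $2/3$ on every crossed instance. The proofs apply equally to algorithms that only estimate $G^*$.

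**5.1 Certificates and Set Data.** For real functions $f,g$ on $\mathcal J\times\mathcal X$, write $f\preceq_r g$ if $g-f$ is a sum of at most $r$ terms $a(j)v(x)$ with $a,v\ge0$. We call this a *certificate of size $r$*. We will use three rules.

- **(R1)** Certificates can be added, chained and scaled by positive constants. Certificates on the parts of a partition of $\mathcal J\times\mathcal X$ into rectangles can be joined. Sizes add.
- **(R2)** If $f\preceq_r g$ and $0\preceq_{r'}f'$, then $ff'\preceq_{rr'}gf'$.
- **(R3)** If $f\le g$, and $g-f$ depends on $j$ only through a quantity with $r$ possible values, then $f\preceq_r g$. The same holds with $x$ in place of $j$.

The first two are immediate. For the third, use the indicators of the $r$ values as the factors $a(j)$.

Let $\mathcal Y_0\subseteq\mathcal Y$. Let $(S_j)_{j\in\mathcal J}$ and $(T_x)_{x\in\mathcal X}$ be families of subsets of $\mathcal Y_0$, all of size $|\mathcal Y_0|/s$. Assume that each family covers all points of $\mathcal Y_0$ equally often. The associated *set data* are
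$$N^j_{yx}=[y\in S_j\cap T_x].$$
Then $J$ and $X$ are uniform, and $Y$ is uniform on $\mathcal Y_0$. Moreover, $Y$ is uniform on $S_j$ given $J=j$, and uniform on $T_x$ given $X=x$. Both closed forms therefore have gain $h=\log s$, and $h\le G^*\le2h$. Define the *overlap* by $\omega(j,x)=|S_j\cap T_x|/|S_j|$.

**LEMMA 5.1.** *If $\omega\preceq_r C/s$ and $r+|\mathcal Y_0|\le L$, then $G^*\ge 2h-\log C$.*

*Proof of Lemma 5.1:* Index the terms of the certificate by the ratio types outside $\mathcal Y_0$, adding zero terms if necessary. Then
$$\sum_{y\in\mathcal Y_0}\frac{s}{|\mathcal Y_0|}[y\in S_j][y\in T_x]+\sum_{y\notin\mathcal Y_0}a_y(j)v_y(x)=\frac Cs .$$
Let $\theta^j_{yx}$ be the term indexed by $y$, multiplied by $s/(C|\mathcal X|)$. Each term is a product, which gives Ratio Sharing. The identity gives Mass Sharing with $b_x=1/|\mathcal X|$. Every observation has probability $s^2/(C|\mathcal X||\mathcal Y_0|)$, so the gain is $\log(s^2/C)$. $\square$

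Conversely, a gain well above $h$ means that a test with a short description tells the two families apart.

**LEMMA 5.2.** *There is a class $\Phi$, depending only on $\mathcal Y$ and $\mathcal Y_0$, of at most $(L^2+1)^{L^2}$ functions from nonempty subsets of $\mathcal Y_0$ to $[-\log L,1]$, such that all set data satisfy*
$$G^*\le h+2+\max_{\varphi\in\Phi}\Big(\operatorname{avg}_j\varphi(S_j)-\operatorname{avg}_x\varphi(T_x)\Big).$$

*Proof of Lemma 5.2:* Consider any $L$ vectors $\hat v_i\in[0,1]^{\mathcal Y}$ whose entries are multiples of $L^{-2}$, and put
$$\mathcal P=\{a\in[0,1]^{\mathcal Y}: |\langle a,\hat v_i\rangle-1|\le 1/L\text{ for all }i\}.$$
Whenever $\mathcal P$ is nonempty, include in $\Phi$ the function
$$\varphi(S)=\max_{a\in\mathcal P}\ \operatorname{avg}_{y\in S}\log\big(a(y)+1/L\big).$$

Let $\theta$ be feasible with finite gain, so that all $b_x>0$. Put $\mu_y=\max_jA_{jy}$, and define $a_j(y)=A_{jy}/\mu_y$ and $v_x(y)=\mu_y\tau_{yx}/b_x$. Both are taken to be zero if $\mu_y=0$. Then $\theta^j_{yx}=b_xa_j(y)v_x(y)$ and $\langle a_j,v_x\rangle=1$. For each $y$ with $\mu_y>0$ some $a_j(y)$ equals 1, so all these vectors lie in $[0,1]^{\mathcal Y}$. Since $\operatorname{avg}_x\log b_x\le-\log|\mathcal X|$,
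$$G(\theta)\le\log|\mathcal Y_0|+\operatorname{avg}_j\operatorname{avg}_{S_j}\log a_j+\operatorname{avg}_x\operatorname{avg}_{T_x}\log v_x.\tag{5.1}$$

Among the $v_x$, choose a basis $(v_i)$ of their span with maximum volume. By Cramer's rule, every $v_x$ equals $\sum_ic_iv_i$ with $|c_i|\le1$. Pairing with any $a_j$ shows that $\sum_ic_i=1$. Round each $v_i$ down to a vector $\hat v_i$ as above, repeat vectors to obtain $L$ of them, and consider the resulting $\mathcal P$ and $\varphi$.

Rounding changes an inner product with $a\in[0,1]^{\mathcal Y}$ by at most $1/L$. Hence $a_j\in\mathcal P$, and $\operatorname{avg}_{S_j}\log a_j\le\varphi(S_j)$. Also, every $a\in\mathcal P$ has $|\langle a,v_i\rangle-1|\le2/L$, and so $\langle a,v_x\rangle\le3$. It follows that $\sum_y(a(y)+1/L)v_x(y)\le4$. Jensen's inequality now gives
$$\varphi(T_x)+\operatorname{avg}_{T_x}\log v_x\le\log(4/|T_x|).$$
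Substituting both bounds in (5.1) proves the lemma. $\square$

**5.2 The Optimal Exponent for Perplexity.** We use the following assumption. It follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers [14].

**Pseudorandom Functions in $\mathrm{NC}^1$.** There is a keyed family of functions $F:\{0,1\}^n\to\{0,1\}$ that no probabilistic polynomial time oracle algorithm distinguishes from a random function with nonnegligible advantage. Each member has a De Morgan formula with at most $n^c$ leaves, for a constant $c\ge1$.

We also need a result of Karchmer and Wigderson [11]. If $F$ has a formula with $r$ leaves, then $F^{-1}(0)\times F^{-1}(1)$ can be partitioned into at most $r$ rectangles, on each of which the two inputs differ at a fixed position.

**THEOREM 5.1.** *Assume there are pseudorandom functions in $\mathrm{NC}^1$. Then for every $\varepsilon>0$, no algorithm for crossed types achieves perplexity within a factor $L^{1/2-\varepsilon}$ of the optimum.*

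The exponent requires $L$ to be close to $s^2$. We therefore need many more than $s^4$ sets, together with overlap certificates of size little more than $s^2$. We obtain them from products that can be certified a few factors at a time.

*Proof of Theorem 5.1:* Fix a large prime $p$, depending only on $\varepsilon$, and put $d=\lceil p^{3/4}\rceil$ and $Z=\mathbb F_p^2$. Let $q$ be the least power of $p$ that is at least $n^c$, and assume that $n$ is large.

A *message* is a tuple $g=(g_1,\dots,g_d)$ of bivariate polynomials over $\mathbb F_q$, each of total degree at most $d$. Let $\mathcal Y_0=(\mathbb F_q^2)^Z$. For $u\in\mathbb F_q^Z$, define
$$S_{g,u}=\prod_{z\in Z}\Big\{\Big(t,\ u_z+\sum_{i=1}^dg_i(z)t^i\Big):t\in\mathbb F_q\Big\}.$$
For each $g$, these sets partition $\mathcal Y_0$. We have $s=q^{p^2}$ and $|\mathcal Y_0|=s^2$. Put $L=s^2q^{3dp}$. For large $p$, the number $M$ of messages satisfies $M\ge q^{d^3/2}\ge L^3$.

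Since $d<p$, a message is determined by its table $(g(z))_{z\in Z}$. This table has $O(\log n)$ bits, and we pad it to $n$ bits. Given an oracle $F$, query it on every table. Let $\mathcal J$ consist of the pairs $(g,u)$ with $F(g)=0$, and let $\mathcal X$ consist of the pairs with $F(g)=1$. Form the set data of the corresponding sets $S_{g,u}$. This takes polynomial time.

*Pseudorandom oracle.* Suppose both classes are nonempty. Write $j=(g,u)$ and $x=(g',u')$. Partition $\mathcal J\times\mathcal X$ into at most $q$ rectangles, on each of which $g(z_0)\ne g'(z_0)$ for a fixed $z_0$. We work on one rectangle.

The overlap is a product $\omega=\prod_z\omega_z$, where $\omega_z$ is the fraction of $t\in\mathbb F_q$ at which the two univariate polynomials attached to $z$ agree. Summing over $t$ and the common value shows that $0\preceq_{q^2}\omega_z$. By (R2), every subproduct of $\omega$ has a certificate of nonnegativity of size $s^2$.

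Split $Z$ into $\{z_0\}$ and the $p+1$ lines through $z_0$, each with $z_0$ removed. Let $B$ be one of these punctured lines. Some $g_i-g'_i$ is nonzero at $z_0$, so $g(z)=g'(z)$ for at most $d$ points $z\in B$. At every other point the two univariate polynomials have a nonconstant difference, and $\omega_z\le d/q$. Hence
$$\prod_{z\in B}\omega_z\le\beta:=(d/q)^{p-1-d}.$$
The left side depends on $j$ only through $(g(z),u_z)_{z\in B}$. By (R3), this inequality has a certificate of size $q^{(d+1)p}$. So does $\omega_{z_0}\le1$.

Now replace the $p+2$ groups of factors in $\omega$ by their bounds, one group at a time. Each step multiplies one of these certificates by a constant and by a subproduct of $\omega$. Joining all rectangles gives $\omega\preceq_r\beta^{p+1}$, where
$$r\le q(p+2)q^{(d+1)p}s^2\le L-s^2.$$
Also $s\beta^{p+1}\le d^{p^2}q^{1+d(p+1)}\le q^{3dp}$. Lemma 5.1 gives $G^*\ge2h-3dp\log q$.

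*Random oracle.* With probability $1-o(1)$, both classes contain at least $M/3$ messages. Given its size, each class is a uniformly random subset. Fix $\varphi\in\Phi$ and consider the function $g\mapsto\operatorname{avg}_u\varphi(S_{g,u})$. By Hoeffding's inequality for sampling without replacement, its mean on either class is within $1/2$ of its overall mean, except with probability $\exp(-\Omega(L^3/\log^2L))$. A union bound over $\Phi$ and Lemma 5.2 give $G^*\le h+3$ with probability $1-o(1)$.

The gap between the two cases is $(p^2-3dp)\log q-3$, while $\log L=(2p^2+3dp)\log q$. For large $p$ and $n$, the gap exceeds $(1/2-\varepsilon)\log L+1$. Given an algorithm as in the theorem, answer "pseudorandom" if a class is empty or if the returned gain exceeds $h+3.5$. This distinguishes the two oracles with constant advantage, a contradiction. $\square$

**5.3 The Optimal Fraction of the Gain.** We now obtain the threshold $1/2$ for the gain without cryptography.

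**THEOREM 5.2.** *Fix $0<\gamma<1/2$. There is a randomized polynomial time reduction from 3CNF formulas of large size $n$ to crossed instances on which both closed forms have gain $h=\lceil(\log n)^\gamma\rceil$, such that:*

*(a) if the formula is satisfiable, then $G^*\ge2h-3\log\log n$;*

*(b) otherwise, $G^*\le h+4$ with probability $1-o(1)$.*

*Consequently, for every $\varepsilon>0$, no algorithm achieves gain $(1/2+\varepsilon)G^*$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

We start from the PCP theorem of [3], as stated in [4, Theorem 1.5]. In polynomial time it converts the formula into a list $\mathcal E$ of constraints over an alphabet $\Sigma$ of size $2^{O(\sqrt{\log n})}$. Each constraint involves a constant number $D$ of variables. If the formula is satisfiable, all constraints can be satisfied. Otherwise every assignment satisfies at most a fraction $\delta=2^{-\sqrt{\log n}}$ of them. By adding dummy variables, we may assume that the $D$ variables of each constraint are distinct. Let $R_e\subseteq\Sigma^D$ be the set of tuples accepted by $e$, and let $\deg v\ge1$ be the number of constraints containing $v$.

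**Reduction:**

STEP 1. Put $\Lambda=nD|\mathcal E|^2$. Partition $[\Lambda]=\{1,\dots,\Lambda\}$ into sets $B_v$ of size $n|\mathcal E|\deg v$. For each variable $v$ and label $a\in\Sigma$, draw an independent random *table* $F_{v,a}:B_v\times[\Lambda]\to\{0,1\}$.

STEP 2. Put $t=\lceil\log n\rceil$. A *message with secret* $b\in\{0,1\}$ is drawn as follows. Choose $e\in\mathcal E$ uniformly and write its name, using a fixed number of bits. Then append one *block* for each $a\in R_e$. For each variable $v$ of $e$, the block lists $t$ fresh uniform addresses in $B_v\times[\Lambda]$. The block's *mask* is the XOR of the $Dt$ entries of the tables $F_{v,a_v}$ at these addresses. The block ends with the XOR of $b$ and its mask. Draw $L^3$ independent messages with each secret, where $L$ is defined below.

STEP 3. Let $q=2^h$. Pad the messages to a common length $2^m-1$, with $m=O(\sqrt{\log n})$. A message and an element $u\in\mathbb F_q$ define a multilinear polynomial in $m$ variables over $\mathbb F_q$. Its constant term is $u$, and its other coefficients are the message bits. Its graph is a subset of $\mathcal Y_0=\mathbb F_q^m\times\mathbb F_q$. As $u$ varies, these graphs partition $\mathcal Y_0$. Let the $S_j$ be all the graphs arising from the messages with secret 0, and let the $T_x$ be those arising from secret 1. Output these set data, for which $s=q$.

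A block has $k=2Dt\lceil\log\Lambda\rceil+1=O(\log^2n)$ bits. We set $m'=\lceil\log k\rceil$ and $L=2\Lambda q^{m'+2}$. Since $\gamma<1/2$,
$$q^{O(m+m')}=n^{o(1)},\qquad \log|\Phi|\le\Lambda^2\,2^{o(\sqrt{\log n})}.\tag{5.2}$$
In particular the instance has polynomial size.

The tables selected by one assignment hold $\Lambda^2$ bits. We will store them in a certificate of size only slightly above $\Lambda$. By (5.2), a test in $\Phi$ cannot hold many more bits than that, and we will show that this is too few when the formula is unsatisfiable.

**LEMMA 5.3.** *Attach multilinear polynomials in $m\ge1$ variables over $\mathbb F_q$ to all $j$ and $x$. Let $\omega$ be the fraction of points where the two polynomials agree, and let $\Delta_I$ indicate that their coefficients at the monomial $I\subseteq[m]$ differ. Then $0\preceq_{q^{m+1}}\omega$, and there are certificates of size $q^{O(m)}$ for*
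$$\text{(i) }\ \omega\preceq1,\qquad\text{(ii) }\ \Delta_I\,\omega\preceq m/q,\qquad\text{(iii) }\ 1\preceq\omega+\sum_I\Delta_I .$$

*Proof of Lemma 5.3:* For the first claim and for (i), apply (R3) to the indicator of agreement at each point $\alpha\in\mathbb F_q^m$, and average.

For (ii), substitute values $\alpha_1,\dots,\alpha_i$ for the first $i$ variables. Let $E_i$ indicate that the two resulting polynomials have equal coefficients at $I\setminus[i]$. Then $E_0=1-\Delta_I$, and $E_m$ averages to $\omega$. Fix $\alpha_1,\dots,\alpha_{i-1}$. The coefficient compared by $E_i$ has the form $c_0+c_1\alpha_i$, and the coefficient compared by $E_{i-1}$ is one of $c_0,c_1$. Distinct affine functions agree at no more than one point, so (R3) gives
$$\operatorname{avg}_{\alpha_i}E_i\preceq_{q^2}E_{i-1}+1/q.$$
Averaging and chaining give $\omega\preceq1-\Delta_I+m/q$. Multiply this by $\Delta_I$, and use $0\preceq_q\Delta_I\preceq_q1$.

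For (iii), fix $\alpha$ and evaluate both polynomials by adding one monomial at a time. If the partial sums differ after monomial $I$ is added, then either they differed before or $\Delta_I=1$. By (R3), this inequality between indicators has a certificate of size $q^2$. Sum over the monomials and average over $\alpha$. $\square$

*Proof of Theorem 5.2(a):* Let $\sigma$ satisfy all constraints. Stack the tables $F_{v,\sigma(v)}$ into one $\Lambda\times\Lambda$ matrix $F$. The *relevant block* of a message is the block of the tuple chosen by $\sigma$. Let $\operatorname{dist}(j,x)$ be the Hamming distance between the relevant blocks of $j$ and $x$.

*First step: the relevant blocks differ.* Let $(\rho,\kappa)$ and $(\rho',\kappa')$ be the addresses at the same place in the relevant blocks of $j$ and $x$. Put $f=F(\rho,\kappa)$, $f'=F(\rho',\kappa')$ and $f''=F(\rho',\kappa)$. With $d_H$ denoting Hamming distance, (R3) gives
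$$[f\ne f']\preceq_{2\Lambda}d_H(\rho,\rho')+[f''\ne f'],\qquad [f''\ne f']\preceq_\Lambda d_H(\kappa,\kappa').$$
Indeed, both inequalities hold pointwise. The first depends on $x$ only through $(\rho',f')$, and the second depends on $j$ only through $\kappa$.

The secret is the XOR of the last bit of the relevant block and $Dt$ entries of $F$. The two secrets differ. By the partial sum argument of Lemma 5.3(iii) over $\mathbb F_2$, the number of differences among these $Dt+1$ bits is at least 1, with a certificate of size $4(Dt+1)$. Adding the displayed certificates for all $Dt$ addresses gives total size at most $4(Dt+1)+3\Lambda Dt\le\Lambda q$. Thus
$$1\preceq_{\Lambda q}\operatorname{dist}.\tag{5.3}$$

*Second step: a short hash.* Multiplying (5.3) by $\omega$ would make the certificate too large. Instead, regard each relevant block, padded with zeros, as the coefficients of a multilinear polynomial in $m'$ variables. Let $\omega'$ be the agreement of these polynomials. Multiply (5.3) by $\omega'$, and apply Lemma 5.3(ii) to each of the $k$ bits:
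$$\omega'\preceq_{\Lambda q^{m'+2}}\omega'\operatorname{dist}\preceq km'/q.\tag{5.4}$$

*Third step: the full overlap.* Lemma 5.3(iii) gives $1\preceq\omega'+\operatorname{dist}$. Multiplying by $\omega$ and using $\omega\preceq1$ gives
$$\omega\preceq\omega'+\omega\operatorname{dist}.$$
Partition $\mathcal J\times\mathcal X$ into $|\mathcal E|^2$ rectangles according to the two constraints $e,e'$. If $e=e'$, the relevant blocks occupy the same $k$ positions of the two messages. Lemma 5.3(ii) then gives $\omega\operatorname{dist}\preceq km/q$. If $e\ne e'$, a fixed bit of the two names differs, so $\omega\preceq m/q$ on the rectangle. Since $0\preceq_{2k}\operatorname{dist}\preceq_{2k}k$, we again obtain $\omega\operatorname{dist}\preceq km/q$.

Together these steps give $\omega\preceq k(m+m')/q$. The first certificate in (5.4) has size $L/2$. By (5.2), the sizes of all the others, together with $|\mathcal Y_0|$, sum to $|\mathcal E|^2n^{o(1)}\le L/2$. Since $k(m+m')\le\log^3n$ for large $n$, Lemma 5.1 proves (a). $\square$

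For part (b), write $\mathbb E_b\psi$ for the expectation of $\psi$ on a message with secret $b$, with the tables held fixed.

**LEMMA 5.4.** *Suppose the formula is unsatisfiable. Let $1\le\Gamma\le2^{o(\sqrt{\log n})}$, and let $\psi$ be a fixed function from messages to $[-\log L,1]$. For large $n$, the probability over the tables that $\mathbb E_0\psi-\mathbb E_1\psi>1$ is less than $2^{-\Gamma\Lambda^2}$.*

*Proof of Lemma 5.4:* Suppose the set $\mathcal B$ of such choices of tables has density at least $2^{-\Gamma\Lambda^2}$. Repeat the following while possible. If an unfixed table with $\lambda$ entries takes some value on more than a $2^{-\lambda/2}$ fraction of $\mathcal B$, restrict $\mathcal B$ to that value and call the table *fixed*.

Consider the number of unfixed entries minus $\log|\mathcal B|$. It starts at most $\Gamma\Lambda^2$, stays nonnegative, and drops by at least $\lambda/2$ in each step. So the fixed tables have at most $2\Gamma\Lambda^2$ entries in total. Let $H_v$ be the set of labels $a$ for which $F_{v,a}$ is fixed. A table of $v$ has $\Lambda^2\deg v/(D|\mathcal E|)$ entries, and therefore
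$$\operatorname{avg}_e\sum_{v\in e}|H_v|\le2\Gamma D.$$

Call $e$ *exposed* if some $a\in R_e$ has $a_v\in H_v$ for every $v\in e$. Put $U=\delta^{-1/(D+1)}$. At most a fraction $2\Gamma D/U$ of the constraints have $\sum_{v\in e}|H_v|>U$. Assign each variable a random label from $H_v$, or any label if $H_v$ is empty. This satisfies each of the other exposed constraints with probability at least $U^{-D}$. By the soundness of the PCP, the fraction of exposed constraints is at most
$$2\Gamma D/U+\delta U^D=o(1/\log n).$$

Fix an unexposed $e$. Draw two independent uniform elements of the final set $\mathcal B$, and let $c_{v,a}$ be 1 minus twice the relative Hamming distance between their tables at $(v,a)$. A Hamming ball of relative radius $0.05$ in $\{0,1\}^\lambda$ has at most $2^{0.3\lambda}$ points. So for an unfixed table,
$$\Pr[|c_{v,a}|>0.9]\le2\cdot2^{0.3\lambda}2^{-\lambda/2}\le2^{1-n/5}.$$
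Evaluate the masks of both draws at the same random addresses. Different blocks use independent addresses, and every block uses an unfixed table. Since $|R_e|$ and $|\Sigma|$ are $n^{o(1)}$,
$$\begin{aligned}2^{|R_e|}\Pr[\text{all masks agree}]&=\mathbb E\prod_{a\in R_e}\Big(1+\prod_{v\in e}c_{v,a_v}^{\,t}\Big)\\&\le(1+0.9^t)^{|R_e|}+2^{|R_e|}D|\Sigma|\,2^{1-n/5}=1+n^{-\Omega(1)}.\end{aligned}$$
For tables drawn uniformly from $\mathcal B$, the left side is 1 plus the $\chi^2$ divergence of (addresses, masks) from (addresses, uniform bits). These two distributions are therefore $n^{-\Omega(1)}$ apart in total variation.

With uniform masks, the distribution of a message does not depend on its secret. Averaged over $\mathcal B$, the two message distributions are thus within $o(1/\log n)$ in total variation. The range of $\psi$ has length $O(\log n)$, so $\mathbb E_0\psi-\mathbb E_1\psi$ averages to $o(1)$ on $\mathcal B$. This contradicts the definition of $\mathcal B$. $\square$

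*Proof of Theorem 5.2(b):* For $\varphi\in\Phi$, let $\psi_\varphi$ map a message to the average of $\varphi$ over its $q$ graphs. By (5.2), we may apply Lemma 5.4 with $\Gamma=1+\Lambda^{-2}\log|\Phi|$. With probability $1-o(1)$, the tables then satisfy $\mathbb E_0\psi_\varphi-\mathbb E_1\psi_\varphi\le1$ for every $\varphi$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all the means over $L^3$ sampled messages are within $1/2$ of their expectations. Lemma 5.2 gives $G^*\le h+4$.

Finally, $(1/2+\varepsilon)(2h-3\log\log n)>h+5$ for large $n$, which gives the stated consequence. $\square$

**5.4 Positive Counts.** Set data contain zero counts, but both inapproximability conclusions also hold for positive counts. In each construction, the feasible point of Lemma 5.1 has the form $\theta^j_{yx}=a_y(j)v_y(x)$, and its nonzero values are at least $n^{-O(1)}$. If some terms vanish identically, split one nonzero certificate term into equal parts to replace them. Then replace each $a_y$ and each $v_y$ by the average of itself and its mean. The sum over $y$ stays constant, the gain drops by at most 2, and all parameters become at least $n^{-O(1)}$.

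Now multiply the counts by a sufficiently large polynomial and add 1 to each. The entropies and the log-likelihood of this $\theta$ change by $o(1)$. The upper bounds on $G^*$ increase by at most $o(1)$, because the added observations contribute nonpositive terms to the log-likelihood. The gaps therefore shrink only by a constant.

## 6 Example

Let $\mathcal Y=\mathcal Y_0=\mathbb F_q^2$, so that $L=q^2$. Take both $(S_j)$ and $(T_x)$ to be the family of all nonvertical lines. These set data satisfy Ratio Sharing exactly, and the unconstrained fit has gain $2\log q$.

Imposing Mass Sharing alone costs $I(J;X)$ bits per observation. Here $P(j,x)/(P(j)P(x))=|S_j\cap T_x|$. This ratio is 0 or 1 unless the two lines coincide, which happens with probability $1/q$ and makes the ratio $q$. So the cost is $(\log q)/q$, which tends to zero.

Now impose both assumptions. When $S_j=T_x$, Jensen's inequality and $\langle a_j,v_x\rangle=1$ give $\operatorname{avg}_{S_j}\log(a_jv_x)\le-\log q$. By (5.1), $G^*=\log q$. Thus the pooled estimator is an MLE, and the two assumptions together cost $\frac12\log L$ bits per observation.

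For comparison, let $q$ be even. Let the $S_j$ be the lines with slopes in one half of $\mathbb F_q$, and let the $T_x$ be the lines with slopes in the other half. Then $\omega=1/q$ identically, and Lemma 5.1 gives $G^*=2\log q$. Both bounds of Theorem 3.1(b) are attained exactly.

## 7 Summary and Future Work

Mass Sharing and Ratio Sharing each have a closed form MLE, but their combination is hard even to approximate. For arbitrary types, the best polynomial time perplexity factor is $K$ unless $\mathrm P=\mathrm{NP}$. For crossed types, its best exponent in $L$ is $1/2$ if there are pseudorandom functions in $\mathrm{NC}^1$, and the best fraction of the gain is $1/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Closed forms attain all three bounds. An expert can avoid the difficulty by leaving one word of each mass type untyped, which makes the problem convex.

Three questions remain open. First, Theorem 5.2 rules out perplexity factors $2^{(\log L)^\gamma}$ for $\gamma<1/2$ under $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and we do not know whether this assumption suffices for $L^{1/2-\varepsilon}$. Second, our crossed instances use many CPDs, and we have not determined the threshold for crossed types with fixed $K$. Third, our bounds concern worst case counts. They do not settle the complexity of learning from samples of a distribution that satisfies both assumptions exactly.
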